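# A Short Proof of the Tight Bounds for Games under Delayed Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fränzle, Kröger, Winter, and Zimmermann showed that games under delayed control and delay games are interreducible with respect to sure winning by the delayed player. By importing the theory of delay games, they obtained the complexity of winning under every delay, and tight bounds on the delay that decides this question. Their results cover deterministic safety, reachability, and parity automata as well as LTL, with deterministic strategies and even delays.

We give a short, direct proof of the interreducibility and of all these bounds, measuring the bounds for automata in the product of arena and automaton. The main simplification is a single lemma from which every lower bound follows: a delayed controller can be forced to maintain the tape of a Turing machine.

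## 1. Introduction

In reactive synthesis, a controller is computed as a winning strategy in an infinite game against its environment. If observations take time to arrive, the controller must act without knowing the environment's latest moves. Two models of this situation have been studied.

### 1.1. Games under Delayed Control

Chen et al. [CFL+21] introduced graph games in which controller sees the play with a fixed delay. A delay is *decisive* for a game if winning under it implies winning under every delay. They conjectured that safety games have exponential decisive delays.

Fränzle, Kröger, Winter, and Zimmermann [FKWZ25] proved this conjecture. Their main result identifies controller with the input player of a delay game and thereby transfers the known bounds for delay games.

### 1.2. Delay Games

In a delay game, the input player has to reveal her moves in advance. Hosch and Landweber [HL72] proved these games decidable for ω-regular conditions, and Holtmann, Kaiser, and Thomas [HKT12] gave doubly-exponential upper bounds. The tight bounds are due to Klein and Zimmermann, for automata [KZ16a] and for LTL [KZ16b]. Their lower bounds use separate constructions for lookahead and for complexity, and further ones for LTL. These proofs, together with the determinacy of delay games, carry most of the weight in [FKWZ25].

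### 1.3. Our Contributions

We reprove the interreducibility (Theorem 3.3) and the results in Table 1 (Theorems 6.1–6.3), for deterministic strategies and sure winning. We use no earlier result about either kind of game, and we never construct a strategy for controller's opponent. The separate results of [FKWZ25] on mixed strategies are not treated here.

| condition | complexity | a decisive delay | largest winning delay in a hard family |
|---|---|---|---|
| safety | PSpace-complete | $2^{n+1}$ | $2^m$ at size $O(m)$ |
| reachability | ExpTime-complete | $2^{n^2+2}$ | $2^m$ at size $O(m)$ |
| parity | ExpTime-complete | $2^{n^3+2}$ | $2^m$ at size $O(m)$ |
| LTL | 3ExpTime-complete | triply exponential | $2^{2^{2^m}}$ at size $O(m^2)$ |

*Table 1. The decision problem asks whether controller wins under every delay. Automata are deterministic, and $n$ is the size of the product of arena and automaton. Remark 6.4 explains why this parameter has to replace those stated in [FKWZ25].*

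All lower bounds come from Lemma 5.1. Controller announces the contents of a tape with $M$ cells, and environment may audit one announcement. She cannot see the audit in time, so she must be truthful. An audit only needs a timer for $M$ rounds, which costs $M$ states or an LTL formula of size polynomial in $\log\log M$. Once the tape is available, each lower bound is a short program. As a by-product, we strengthen PSpace-hardness of safety games with a given delay to ExpTime-hardness.

Several ingredients are borrowed.

- Pointing at one error in a computation, and waiting for delayed universal choices, come from [KZ16a].
- Challenging one bit position after the fact comes from [KZ16b]; see also [WZ22].
- The upper bounds streamline known arguments. The safety argument is essentially that of [KZ16a]. Summarizing blocks by their effect, with one player a block ahead, goes back to [HKT12, KZ16a, WZ20]. Lemma 4.1 is a variant for the delayed player of the factor-two comparison in [Zim22]. Combined with a decreasing chain of finite sets, it gives the algorithm and the decisive delay at once.

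## 2. Preliminaries

### 2.1. Games under Delayed Control

A game $\mathcal G$ consists of an arena and a winning condition $\mathrm{Win}\subseteq S^\omega$. The arena has a finite state set $S=S_c\uplus S_e$, an initial state in $S_c$, finite nonempty action sets $A$ and $B$, and transition functions $S_c\times A\to S_e$ and $S_e\times B\to S_c$. In round $i=0,1,\dots$, controller (she) picks $a_i\in A$, and then environment (he) picks $b_i\in B$.

Delays are even. A strategy under delay $2k$ fixes $a_0,\dots,a_{k-1}$ in advance. For $i\ge k$, it determines $a_i$ from the states and actions of the first $i-k$ rounds. Controller *wins under delay $2k$* if some such strategy produces only state sequences in $\mathrm{Win}$.

We describe arenas by what they remember between rounds. If $Z$ is this finite memory, then $S_c=Z$ and $S_e=Z\times A$.

### 2.2. Delay Games

Let $L\subseteq(A\times B)^\omega$. In the delay game $\Gamma_k(L)$, Player $I$ first picks $a_0\cdots a_k$. The players then alternately pick $b_0,a_{k+1},b_1,a_{k+2},\dots$, with full information. Player $O$, who picks the $b_i$, wins if $(a_0,b_0)(a_1,b_1)\cdots\in L$. Otherwise Player $I$ wins.

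### 2.3. Automata and LTL

All automata are deterministic. A safety automaton accepts if its run avoids the unsafe states, and a reachability automaton accepts if its run visits an accepting state. We may assume that these states are sinks. A parity automaton accepts if the largest color seen infinitely often is even.

A condition is *state-based* if it asks to avoid, or to reach, a set of arena states. Two automaton states suffice for this. The atoms of LTL formulas are arena states. The size $|\mathcal G|$ is $|S|+|A|+|B|$ plus the number of automaton states or distinct subformulas.

We use the following standard facts.

- **(F1)** Parity games with $v$ vertices and $d$ colors can be solved in time $v^{O(d)}$ [GTW02].
- **(F2)** An LTL formula $\varphi$ can be translated in doubly-exponential time into a parity automaton with $2^{O(|\varphi|^2 2^{|\varphi|})}$ states [VW94, Pit07].
- **(F3)** Nondeterministic polynomial space equals PSpace [Sav70]. Alternating polynomial space equals ExpTime, and alternating doubly-exponential space equals 3ExpTime [CKS81].

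## 3. Between Games under Delayed Control and Delay Games

A map $f\colon B^\omega\to A^\omega$ has *lag $k$* if the letter of $f(\beta)$ at position $i$ depends only on the letters of $\beta$ at positions below $i-k$. A language $W\subseteq(A\times B)^\omega$ is *won with lag $k$* if some such map satisfies $(f(\beta),\beta)\in W$ for all $\beta$. In that case $W$ is also won with every smaller lag.

**Transformation 3.1.** For a game $\mathcal G$, let $L(\mathcal G)$ be the set of action sequences $(a_0,b_0)(a_1,b_1)\cdots$ whose state sequence is in $\mathrm{Win}$.

**Transformation 3.2.** For $L\subseteq(A\times B)^\omega$, let $\mathcal G(L)$ have an initial state and one state for each letter of $A\uplus B$. Each action leads to the state of the same name. A play is winning if the letters it visits, read in pairs, form a word in $L$. Thus $L(\mathcal G(L))=L$.

**Theorem 3.3.** *Let $\mathcal G$ be any game, $L$ any language over $A\times B$, and $k\ge0$.*

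1. *Controller wins $\mathcal G$ under delay $2k$ iff $L(\mathcal G)$ is won with lag $k$ iff Player $I$ wins $\Gamma_k(\overline{L(\mathcal G)})$.*
2. *Player $I$ wins $\Gamma_k(L)$ iff controller wins $\mathcal G(\overline L)$ under delay $2k$.*

*Proof.* A strategy of Player $I$ fixes $a_0,\dots,a_k$ and determines each later $a_i$ from $b_0\cdots b_{i-k-1}$. This is exactly a map with lag $k$. Controller sees the same letters, together with states and actions of her own that are, by induction, functions of those letters. So her strategies also induce exactly the maps with lag $k$. Both players win if and only if the graph of the map lies in $L(\mathcal G)$. This proves (1). For (2), apply (1) to $\mathcal G(\overline L)$. ∎

Both transformations take polynomial time for conditions given by automata. An automaton for $L$ yields one for $\mathcal G(L)$ by storing $a_i$ until $b_i$ arrives. Complementation keeps the states, and swaps safety with reachability or shifts the colors by one.

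Conversely, suppose $\mathrm{Win}$ is given by an automaton with state set $Q$. Its product with the arena recognizes $L(\mathcal G)$ and has
$$n=|S_c|\cdot|Q|$$
states. A transition of the product covers one round. In the parity case we give it the larger of the two colors seen in that round.

## 4. From Words to Their Effects

Let $W\subseteq(A\times B)^\omega$ be recognized by a parity automaton with $n$ states, initial state $q_0$, and $d$ colors on its transitions. The *effect* $[u]$ of $u\in A^+$ is the set of triples $(q,c,q')$ such that, for some $v\in B^{|u|}$, the run on $(u,v)$ from $q$ ends in $q'$ and has largest color $c$. Let $N$ be a bound on the number of effects, for example $2^{n^2d}$. For $k\ge1$, put
$$E_k=\{[u] : |u|\ge k\}.$$

The effect $[ua]$ can be computed from $[u]$ and $a$, so $E_{k+1}$ can be computed from $E_k$. Hence the chain $E_1\supseteq E_2\supseteq\cdots$ of nonempty sets is constant as soon as two consecutive members agree. It follows that
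$$E_k=E_N\quad\text{for all }k\ge N. \tag{1}$$

The delay-free game $\mathcal H_k$ is played as follows. Controller first picks $e_0\in E_k$. In round $i$, she picks $e_{i+1}\in E_k$, and environment then picks a triple $(q_i,c_i,q_{i+1})\in e_i$ starting in the current state $q_i$. She wins if $\limsup c_i$ is even.

**Lemma 4.1.** *If $W$ is won with lag $2k$, then controller wins $\mathcal H_k$. If she wins $\mathcal H_k$, then $W$ is won with lag $k$.*

*Proof.* Take a winning map with lag $2k$. Cut its input into blocks $v_0,v_1,\dots$ and its output into blocks $u_0,u_1,\dots$, all of length $k$. Then $u_0$ is fixed and $u_{i+1}$ depends only on $v_0\cdots v_{i-1}$. In $\mathcal H_k$, controller plays $e_i=[u_i]$. When environment picks a triple in $[u_i]$, she lets $v_i$ be a word witnessing it.

Conversely, take a winning strategy in $\mathcal H_k$. When it picks $e_i$, controller chooses a word $u_i$ with $|u_i|\ge k$ and $[u_i]=e_i$. She plays $u_0u_1\cdots$. Environment's answer $v_i$ to $u_i$ determines a triple in $e_i$ starting in $q_i$, which she passes to the strategy. The word $u_{i+1}$ depends only on $v_0\cdots v_{i-1}$, and the $|u_i|\ge k$ rounds of $u_i$ lie in between. So this map has lag $k$.

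In both simulations, $c_i$ is the largest color on block $i$ of the run on $(u_0u_1\cdots,v_0v_1\cdots)$. Thus this word is in $W$ exactly if controller wins the play of $\mathcal H_k$. ∎

**Corollary 4.2.** *$W$ is won with every lag iff it is won with lag $2N$. For $N=2^{n^2d}$, this is decidable in time $2^{O(n^2d^2)}(|A||B|)^{O(1)}$.*

*Proof.* If $W$ is won with lag $2N$, controller wins $\mathcal H_N$. By (1), she wins $\mathcal H_k$ for all $k\ge N$, so $W$ is won with every lag. Hence both properties are equivalent to winning $\mathcal H_N$.

Compute $E_1$ by closing the effects of single letters under appending letters, and iterate to obtain $E_N$. A position of $\mathcal H_N$ consists of a state, at most two effects, and the last color. Now apply (F1). ∎

## 5. From Tapes to Arenas

A *tape game* has action sets $A$ and $B$, a machine, and a referee.

- The *machine* has a deterministic finite control and a circular tape of $M\ge2$ cells, initially blank. In round $i$ it scans cell $i\bmod M$ and reads controller's action $a_i$. It then overwrites the cell and updates its control state. It does not read environment's actions.
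- The *referee* is a finite automaton with two sinks, *won* and *lost*. In round $i$ it reads $a_i$, $b_i$, and the machine's transition.

Controller must avoid *lost* in a safety tape game, and reach *won* in a reachability tape game. This defines a language over $A\times B$, so winning with lag $k$ is defined. The size of a tape game is the size of its two transition tables, and does not count $M$.

### 5.1. Removing the Tape

**Lemma 5.1.** *From a tape game $\mathcal T$ of size $s$ with $M$ cells one can construct*

- *(a) a game $\mathcal G$ of size $M s^{O(1)}$ with a state-based condition of the same type as $\mathcal T$, and*
- *(b) if $\mathcal T$ is a reachability tape game and $M=2^{m+2^m}$ with $m\ge1$, a game $\mathcal G$ of size $m^2s^{O(1)}$ with an LTL condition.*

*The constructions take time polynomial in these bounds. For every $k\ge M$, the game $\mathcal T$ is won with lag $k$ iff controller wins $\mathcal G$ under delay $2k$.*

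*Proof of (a).* Along with each action, controller *claims* which symbol the machine is scanning. The arena runs the finite control and the referee as if her claims were true.

Along with each action, environment may request an *audit*. Only his first request counts. If it is made in round $i$, the arena stores the symbol written in that round, counts $M$ rounds, and checks that the claim in round $i+M$ is the stored symbol. If $i=0$, it also checks that the first $M$ claims are blank. A failed check sends the referee to *lost*, unless *won* was reached in an earlier round. The objective is that of $\mathcal T$.

If controller wins $\mathcal T$, she wins this game with the same lag by adding true claims. She can do so because the tape depends only on her own actions.

Conversely, fix a winning map with lag $k\ge M$, and consider a play without an audit. Suppose that her first false claim is made in round $j$, and that *won* was not reached earlier. Change environment's sequence by requesting an audit in round $i=\max(j-M,0)$. Her actions up to round $j$ depend only on rounds below $j-k\le i$, so they do not change. The check in round $j$ then fails and she loses, a contradiction.

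So in plays without an audit, all claims are true until *won* is reached, if it ever is. Dropping the claims gives a winning map for $\mathcal T$.

*Proof of (b).* We modify the game from (a) so that environment counts the $M$ rounds. Put $D=2^m$, so that $M=D\cdot2^D$. In each round, environment also picks a number $\ell\in\{0,\dots,m\}$ and a bit $y$, and controller may *mark* the round.

From the audit round $i$ on, the play is divided into blocks, each ending at a round with $\ell=m$. The arena no longer counts. It makes its final check in the round after the first block in which every $y$ is $1$.

Call environment *honest* if he requests no audit, or if both of the following hold:

- in round $i+t$, the number $\ell$ is the number of trailing ones of $t\bmod D$ in binary;
- the bits $y$ of successive blocks spell $0,1,2,\dots$ modulo $2^D$, most significant bit first.

Against an honest environment, blocks have length $D$, and the final check falls in round $i+M$, as in (a).

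We detect dishonesty with formulas that are read over the sequence of rounds, starting at round $i$. For $0\le r<m$, let $c_r=(\ell<r)\,\mathsf U\,(\ell>r)$, and let
$$\mathit{clock}=\bigwedge_{r<m}\Big(\neg c_r\wedge\mathsf G\big(\ell\ge r\to(c_r\leftrightarrow\mathsf X\neg c_r)\big)\Big).$$

In any round, $c_r$ is true for $r<\ell$, is false for $r=\ell$, and keeps its value into the next round for $r>\ell$. So $\ell$ is the number of trailing ones of $c=\sum_r c_r2^r$, and *clock* says that $c$ starts at $0$ and is incremented modulo $D$ in every round. Conversely, if the numbers $\ell$ are honest, then bit $r$ of $t\bmod D$ stays unchanged until the next round with $\ell\ge r$, where it is $1$ iff $\ell>r$. This bit therefore equals $c_r$. Hence *clock* holds iff the numbers $\ell$ are honest.

Next, define
$$
\begin{aligned}
\mathit{zero}&=\neg y\;\mathsf U\;(\neg y\wedge\ell=m),\\
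\mathit{flip}&=(\mathsf X y)\;\mathsf U\;(\ell=m),\\
\mathit{at}&=\textstyle\bigwedge_{r<m}\big(c_r\leftrightarrow\mathsf{GF}(\mathit{mark}\wedge c_r)\big),\\
\mathit{inc}&=\mathsf G\Big(\mathit{at}\to\big((y\oplus\mathit{flip})\leftrightarrow\mathsf X(\neg\mathit{at}\;\mathsf U\;(\mathit{at}\wedge y))\big)\Big).
\end{aligned}
$$

Assume that *clock* holds. Then *zero* says that the first block spells $0$. The formula *flip* says that all later bits of the current block are $1$, that is, an increment changes the current bit.

The truth value of a $\mathsf{GF}$-formula does not depend on the round. So, whatever controller marks, *at* holds in exactly one residue class modulo $D$, and *inc* says that the bits in this class are updated correctly. She can select any class by marking exactly its rounds from some point on.

The winning condition is
$$\varphi=\mathsf F\,\mathit{won}\ \vee\ \Big(\neg\mathit{request}\;\mathsf U\;\big(\mathit{request}\wedge\neg(\mathit{clock}\wedge\mathit{zero}\wedge\mathit{inc})\big)\Big).$$

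Against an honest environment, the second disjunct is false. A winning map for $\varphi$ therefore yields one for the game in (a), with the same lag: supply the honest values of $\ell$ and $y$, which depend only on the play so far.

Conversely, let controller follow a winning map from (a). If she ever sees a dishonest bit $y$, let $j$ be the round of the first one. From then on she marks the rounds congruent to $j$ modulo $D$, and she marks no others. Against an honest environment, she reaches *won*. Against a dishonest one, either *clock* or *zero* fails, or the implication in *inc* fails in round $j-D$. She wins in all cases.

It remains to write $\varphi$ over arena states. Let the arena also remember the actions of the last completed round. It then has $ms^{O(1)}$ states, and from its third state on a play shows every round twice. So we replace $\mathsf X$ by $\mathsf{XX}$ and prefix the formula with $\mathsf{XX}$. There are $O(m)$ subformulas, and each atom becomes a disjunction of states. This gives the size bound. ∎

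### 5.2. Three Programs

The machine of a tape game can simulate a Turing machine that uses at most $M$ cells. It keeps the simulated head as a pebble on the tape, and a right move pushes the pebble to the next cell. For a left move, it tags the current cell and pushes the pebble right until the tagged cell directly follows it. A step takes $O(M^2)$ rounds, and the finite control does not depend on $M$. The machine can also pause for any number of rounds by leaving its state and tape unchanged.

**Lemma 5.2.**

1. *Fix a halting deterministic Turing machine. From an input $x$ one can compute, in polynomial time, the tables of a safety tape game with the following property. If $M$ bounds the space used on $x$, the game is won with every lag if $x$ is accepted, and with no lag otherwise.*
2. *The same holds for alternating Turing machines and reachability tape games.*
3. *Let $m\ge2$, and let $(M,K)$ be $(m,\,2^{m-1})$ or $(2^{m+2^m},\,2^{2^{2^m}-1})$. There is a tape game with $M$ cells and size $O(1)$ that, under either objective, is won with lag $k$ iff $k\le K$.*

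*Proof.* (1) The machine writes $x$ and runs the Turing machine. The referee moves to *lost* upon rejection.

(2) Assume that branching is binary, and let $A=\{0,1,\mathit{wait}\}$ and $B=\{0,1\}$. The machine writes $x$ and runs the Turing machine. At each branching it pauses until controller selects a branch. If a pause at a universal branching begins in round $t$, the referee stores $b_t$, and moves to *lost* if she selects the other branch. It moves to *won* upon acceptance.

If $x$ is accepted, controller follows a winning strategy of the existential player. At each universal branching she waits until she has seen $b_t$. This works with every lag.

Conversely, given a winning map, the existential player simulates the tape game and supplies the universal player's choices as the bits $b_t$. The play reaches *won*, so the simulated computation follows these choices and accepts.

(3) Let $A=B=\{0,1\}$, and suppose that the machine gives a signal in round $K$. The referee stores $b_0$. In round $K+1$ it moves to *won* if $a_{K+1}=b_0$, and to *lost* otherwise. Controller can win exactly if $k\le K$.

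To give the signal, the machine tags cell $0$ and counts its revolutions in binary on one track, adding one in each revolution. On other tracks it determines $M$, $m$, and $K<2^M$, and divides to get $K=qM+r$ with $0\le r<M$. It writes down $q-1$ and tags cell $r$. This arithmetic takes $O(M)$ bits and $M^{O(1)}$ rounds.

Since $q$ is superpolynomial in $M$, for large $m$ the arithmetic ends before revolution $q-1$. The machine then compares the counter with $q-1$ in each revolution. After a match, it signals at cell $r$ of the next revolution, which is round $K$. For the finitely many remaining $m$, count to $K$ in the finite control. ∎

## 6. Results

We use Theorem 3.3 throughout to pass between delay $2k$ and lag $k$. By monotonicity, winning with every lag only concerns lags $k\ge M$, where Lemma 5.1 applies. Note also that $K\ge M$ in Lemma 5.2(3).

### 6.1. Safety

**Theorem 6.1.** *For games with conditions given by deterministic safety automata:*

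1. *Deciding whether controller wins under every delay is PSpace-complete.*
2. *The delay $2^{n+1}$ is decisive, where $n$ need only count the safe states of the product.*
3. *For every $m\ge2$, some state-based game of size $O(m)$ is won under delay $2^m$, but not under delay $2^m+2$.*
4. *Deciding whether controller wins under a given delay is ExpTime-hard, even if the delay is written in unary.*

*Proof.* For $u\in A^*$, let $X(u)$ be the set of product states reached on the words $(u,v)$ with $v\in B^{|u|}$. The set $X(ua)$ is determined by $X(u)$ and $a$. Call $u$ *safe* if $X(u)$ contains only safe states. Prefixes of safe words are safe.

If controller wins with lag $2^n$, her first $2^n$ actions are fixed, and they form a safe word. Any safe word of this length has two prefixes with the same set $X$. Repeating the segment between them forever gives a sequence of actions that wins without any observation, hence with every lag. This proves (2).

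It also shows that she wins under every delay iff there is a safe word of length $2^n$. Such a word can be guessed letter by letter in polynomial space, which gives membership in (1). Hardness in (1) follows from Lemmas 5.2(1) and 5.1(a). Item (3) follows from Lemmas 5.2(3) and 5.1(a).

For (4), apply Lemma 5.2(2) to an alternating polynomial-space machine. By adding a step counter, we may assume that all its branches halt. Change the objective to safety. Let the referee also move to *lost* upon rejection, and whenever a pause begun in round $t$ is not ended by round $t+M+1$. With lag $M$, controller sees $b_t$ just in time, so she wins if $x$ is accepted. Conversely, a play that avoids *lost* must reach *won*, so the argument of Lemma 5.2(2) applies. Now use Lemma 5.1(a) with delay $2M$. ∎

### 6.2. Reachability and Parity

**Theorem 6.2.** *For games with conditions given by deterministic reachability automata, and likewise for deterministic parity automata:*

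1. *Deciding whether controller wins under every delay is ExpTime-complete.*
2. *The delay $2^{n^2+2}$ is decisive for reachability, and $2^{n^3+2}$ is decisive for parity.*
3. *For every $m\ge2$, some game of size $O(m)$ with a two-state automaton is won under delay $2^m$, but not under delay $2^m+2$.*

*Proof.* For parity, apply Corollary 4.2 with $d\le n$. For reachability, give color $2$ to transitions into accepting states and color $1$ to all others. The color of a triple is then determined by its last state, so there are at most $2^{n^2}$ effects. This gives (2) and membership in (1).

Hardness follows from Lemmas 5.2(2) and 5.1(a) with polynomial $M$. Item (3) follows from Lemmas 5.2(3) and 5.1(a). Both carry over to parity, since a state-based reachability condition is recognized by a two-state parity automaton. ∎

### 6.3. Linear Temporal Logic

**Theorem 6.3.** *For games $\mathcal G$ with conditions given by LTL formulas $\varphi$:*

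1. *Deciding whether controller wins under every delay is 3ExpTime-complete.*
2. *There is a decisive delay in $O\big(2^{2^{2^{|\varphi|+|\mathcal G|}}}\big)$.*
3. *For every $m\ge2$, some game of size $O(m^2)$ is won under delay $2^{2^{2^m}}$, but not under delay $2^{2^{2^m}}+2$.*

*Proof.* By (F2), the product automaton has $n=|S_c|\cdot2^{O(|\varphi|^22^{|\varphi|})}$ states. Corollary 4.2 gives membership in (1), and a decisive delay $\delta$ with $\log\log\delta=O(\log|S|+|\varphi|^22^{|\varphi|})$. Since $|\mathcal G|\ge|\varphi|+|S|$, this proves (2).

For hardness, apply Lemmas 5.2(2) and 5.1(b) to an alternating machine with space $2^{2^m}$, where $m$ is polynomial in the input length. Item (3) follows from Lemmas 5.2(3) and 5.1(b). ∎

**Remark 6.4.** In [FKWZ25], the decisive delay for safety is stated as $O(2^{|\mathcal G|})$, and those for reachability and parity are stated in terms of the automaton alone. For state-based safety games, the setting of Chen et al.'s conjecture, Theorem 6.1(2) gives the stated bound, since $n\le|S_c|$.

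In general, the parameters have to be corrected. Theorem 6.2(3) excludes any bound in terms of the automaton alone. For safety, take the first game of Lemma 5.2(3) with $m^2$ cells, and split the timer of Lemma 5.1(a). The arena counts modulo $m$ and displays whether each claim matches the stored symbol and whether it is blank. The automaton counts $m$ wrap-arounds and performs the checks. The resulting game has size $O(m)$, but its largest winning delay is $2^{m^2}$.

## 7. Conclusion

For sure winning, both kinds of games ask for a map with a given lag. The upper bounds follow from two pigeonhole arguments, on sets of states and on effects. The lower bounds follow from one audit, and the LTL case differs only in who keeps the time. We have not determined the exact complexity of winning under a given delay written in binary.
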